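# Lower Bounds for Bessel Approximations to Multicritical Microscopic Spectral Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider unitary and chiral unitary ensembles with an even polynomial one-cut potential whose macroscopic density vanishes like $\lambda^{2m}$ at the origin. For a fixed power of the determinant we find, up to a bounded term, the mean number of eigenvalues missed by the mesoscopic Bessel approximation of Akemann, Damgaard, Magnea and Nishigaki. Its maximum is $(6\sqrt3\pi)^{-1}\log m+O(1)$. We also prove that for no $m\ge1$ can the exact microscopic density be built from Bessel, Whittaker or Gauss hypergeometric functions of algebraic arguments by algebraic operations, integrations and exponentials.

## 1 Introduction

When the macroscopic density $\rho(\lambda)$ of a unitary matrix ensemble is positive at the origin, the microscopic correlators there are universal combinations of Bessel functions [2]. Motivated by Dirac spectra without chiral symmetry breaking, Akemann, Damgaard, Magnea and Nishigaki [1] studied the multicritical case $\rho(\lambda)\sim c\lambda^{2m}$. They found that the limiting wave functions obey a more complicated differential equation, which they solved numerically for $m=1$.

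For general $m$ they proposed an explicit "mesoscopic" approximation. Put $\kappa=2m+1$ and $X=\pi Nc\lambda^\kappa/\kappa$, so that the macroscopic density accounts for $X/\pi$ eigenvalues in $(0,\lambda)$. If the weight contains $|\det|^{2\alpha}$, their approximation to the mean number of these eigenvalues is
$$
\mathcal N_{\rm meso}(X)=\frac12\int_0^X\big(\sigma_{\alpha/\kappa-1/2}+\sigma_{\alpha/\kappa+1/2}\big),\qquad 
\sigma_\nu(X)=\frac X2\big(J_\nu^2-J_{\nu+1}J_{\nu-1}\big)(X).\tag{1.1}
$$
It is exact for $m=0$. The range proposed for it in [1] widens with $m$, and eventually contains any fixed $X>0$.

This leaves two questions. Does the approximation become exact at high multicriticality? And could a better combination of classical functions be exact at a given $m$? In [1] the second possibility is dismissed without a proof.

Much has been established since. For $m=1$ the limit and its universality were proved in [3, 4], for all $\alpha>-1/2$ by Claeys, Kuijlaars and Vanlessen [5], and for non-analytic potentials by Shcherbina [6]. Higher $m$ is related to the Painlevé II hierarchy [7, 8]. Janik [9] tested the mesoscopic formula numerically for a non-integer exponent and saw that it misses the structure near the origin. The known transcendence theorems for Painlevé II [10] concern the dependence on the coupling, not on the eigenvalue. We know of no earlier proof of an answer to either question.

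We show that both answers are negative. The potentials are even, polynomial and one-cut, and $N\to\infty$ is taken first, at the critical couplings. If $\mathcal N(X)$ is the true limiting mean number, then
$$
\mathcal N(X)-\mathcal N_{\rm meso}(X)=\frac1{6\sqrt3\,\pi}\log\Big(1+\frac m{1+|\log X|}\Big)+O(1),\tag{1.2}
$$
uniformly in $m\ge1$ and $X>0$ for each fixed $\alpha$. The error therefore diverges with $m$ inside the proposed range. For $X>1$ it returns to order one only after exponentially many eigenvalues. Moreover, for every $m\geq 1$ the exact density is transcendental over the closed-form functions defined in section 2.6.

Section 2 treats the unitary ensembles. At $\alpha=0$ the exact kernel turns out to be a spectral projection of the mesoscopic one, and their difference is controlled by a Hankel operator of norm at most $1/2$. This permits a comparison with a solvable problem at $m=\infty$. Section 3 transfers the results to the chiral ensembles, and section 4 concludes. Two appendices supply the large-$N$ limit in the form that we need.

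## 2 Unitary Ensembles

The eigenvalues have joint density proportional to
$$
\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_{i=1}^N|\lambda_i|^{2\alpha}e^{-NV(\lambda_i)},\qquad \alpha>-\tfrac12 .
$$
Throughout, $V$ is an even polynomial with positive leading coefficient. Its equilibrium measure has support $[-1,1]$ and density $\rho(\lambda)\sim c\lambda^{2m}$ at the origin, with $c>0$ and $m\ge1$. The minimal potentials of [1] are examples for every $m$.

### 2.1 The microscopic limit

Set
$$
\lambda=\varepsilon x,\qquad \varepsilon=\Big(\frac{\kappa}{\pi cN}\Big)^{1/\kappa},\qquad \theta(x)=x^\kappa=X .
$$
Let $\mathcal P_N\subset L^2(|x|^{2\alpha}dx)$ consist of the entire functions $P(\varepsilon z)e^{-NV(\varepsilon z)/2}$ with $\deg P<N$. Let $K_N(z,z')$ be its reproducing kernel, taken analytic in both variables.

We write $H^q_\pm$ for the Hardy spaces of the half-planes $\mathbb C_\pm$. For real $a$ define
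$$
\mathcal H_a=\{f\text{ entire}:\ (z\pm i)^ae^{\pm i\theta}f\in H^2_\pm\ \text{ for both signs}\},\qquad \|f\|_a^2=\int|f|^2(1+x^2)^a\,dx .
$$
A function $F\in H^2_\pm$ satisfies $|F(z)|\le\|F\|_2(4\pi|{\rm Im}\,z|)^{-1/2}$. The logarithm of this bound is locally integrable and $\log|f|$ is subharmonic. Hence evaluation in $\mathcal H_a$ is locally bounded, on the real axis as well, and $\mathcal H_a$ is a Hilbert space. We shall use this subharmonicity argument several times.

For $a=\alpha>-1/2$ one may replace $(z\pm i)^\alpha$ by $z^\alpha$ without changing the space. By the open mapping theorem, the norm of $L^2(|x|^{2\alpha}dx)$ is then equivalent to $\|\cdot\|_\alpha$. Let $K$ be the reproducing kernel of $\mathcal H_\alpha$ in the $L^2(|x|^{2\alpha}dx)$ norm.

**Proposition 1.** *As $N\to\infty$, $K_N\to K$ locally uniformly on $\mathbb C^2$. Moreover $K(0,0)>0$.*

The proof is in Appendix B. For $m=1$ the existence of the limit is known [5]. The use of spaces of entire functions for such limits follows de Branges and Lubinsky [11], and $\mathcal H_0$ is a Toeplitz kernel of the kind studied in [12].

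The microscopic density and the mean count are thus
$$
\rho_S(x)=|x|^{2\alpha}K(x,x),\qquad \mathcal N(X)=\int_0^{X^{1/\kappa}}\rho_S(x)\,dx .
$$

**Theorem 1.** *For every $\alpha>-1/2$, eq. (1.2) holds for all $m\ge1$ and $X>0$, with an error bounded by a constant depending only on $\alpha$. For $\alpha=0$ one also has*
$$
\lim_{m\to\infty}\rho_S(x)=\frac1{3\sqrt3\,\pi\,(1-x^2)}\tag{2.1}
$$
*locally uniformly in $-1<x<1$, where the mesoscopic density $\theta'(x)/\pi$ tends to zero.*

In sections 2.2–2.4 we take $\alpha=0$, and $\lesssim$ denotes inequality up to an absolute constant. Section 2.5 treats the other values of $\alpha$.

### 2.2 The exact kernel from the mesoscopic one

Let $P_\pm$ be the projections of $L^2(\mathbb R)$ onto $H^2_\pm$, and put $r=e^{2i\theta}$. Define
$$
W:H^2_-\oplus H^2_+\to L^2(\mathbb R),\qquad W(a,b)=e^{-i\theta}a+e^{i\theta}b .
$$
Then $W^*f=(P_-e^{i\theta}f,\,P_+e^{-i\theta}f)$, and Morera's theorem gives $\ker W^*=\mathcal H_0$. Inserting the Cauchy kernels of $P_\pm$, one finds that $M=1-WW^*$ has the kernel
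$$
M(x,x')=\frac{\sin(\theta(x)-\theta(x'))}{\pi(x-x')} .
$$
This is the mesoscopic kernel of [1] at $\alpha=0$. In the other order,
$$
G=W^*W=\begin{pmatrix}1&T\\T^*&1\end{pmatrix},\qquad T=P_-rP_+ .
$$
In Fourier variables $T$ is the Hankel operator of a higher Airy function, familiar from the determinant solutions of the Painlevé II hierarchy [13]. The algebra relating $M$ and $G$ is that of two projections [14].

**Proposition 2.** *For every $m\ge1$, $T$ is of trace class and $\|T\|\le1/2$. The projection $K$ onto $\mathcal H_0$ satisfies*
$$
K=1-WG^{-1}W^*,\qquad K-M=W(1-G^{-1})W^*,\qquad \|M^n-K\|\le2^{-n}\quad(n\geq 1).\tag{2.2}
$$

*Proof.* We use Carleson's embedding theorem [15] in the following form. For every straight segment or ray $I$ in the closed upper half-plane,
$$
\int_I|F|^q\,|dt|\lesssim\|F\|_q^q,\qquad F\in H^q_+,\quad q=1,2,4 .\tag{2.3}
$$
Let $\varphi=\pi/(2\kappa)$, and let $\Sigma$ be the union of the sectors $0\le\arg t\le\varphi$ and $\pi-\varphi\le\arg t\le\pi$. In $\Sigma$ we have $|r|\le1$, and on its two non-real boundary rays $r(t)=e^{-2|t|^\kappa}$. We regard this decreasing function as the tail of a random length $\ell$:
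$$
{\rm Prob}(\ell>s)=e^{-2s^\kappa},\qquad \zeta=\ell e^{i\varphi}.
$$
Rotating the two halves of the real axis onto these rays gives
$$
\int_{\mathbb R}rF\,dt=\mathbb E\Big(\int_{-\bar\zeta}^0+\int_0^\zeta\Big)F\,dt .\tag{2.4}
$$
For rational $F=O(t^{-2})$ without poles in $\Sigma$ this is Cauchy's theorem. By density and (2.3) it extends to all $F\in H^1_+$. It also extends to the product of an $H^2_+$ function and a rational function that vanishes at infinity and has no pole in $\Sigma$.

For $F\in H^1_+$ the path in (2.4) may be replaced by the horizontal segment from $-\bar\zeta$ to $\zeta$. Since $F$ integrates to zero over a whole horizontal line,
$$
\Big|\int_{-\bar\zeta}^{\zeta}F\,dt\Big|=\Big|\int_{\mathbb R}\big(\mathbf 1_{|t|<{\rm Re}\,\zeta}-\tfrac12\big)F(t+i\,{\rm Im}\,\zeta)\,dt\Big|\le\tfrac12\|F\|_1 .
$$
Taking $F=b\bar a$ with $b\in H^2_+$ and $a\in H^2_-$ proves $\|T\|\le1/2$.

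The same formula writes $T$ as an integral of rank-one operators of norm $1/(4\pi\,{\rm Im}\,\zeta)$. Its trace norm is therefore at most $\cot\varphi/2\pi$.

It follows that $\|G^{-1}\|\le2$, and $WG^{-1}W^*$ is the projection onto the range of $W$. Finally, $M$ is the identity on $\mathcal H_0$ and is unitarily equivalent to $1-G$ on the orthogonal complement. This gives (2.2). ∎

For large $m$ the point $\zeta$ is close to $1$. We have
$$
\mathbb E|\ell-1|\le\int_0^12s^\kappa ds+\int_1^\infty e^{-2s^\kappa}ds\le\frac3\kappa ,
$$
and, since $\kappa\geq3$,
$$
\mathbb E|\zeta-1|\le5/\kappa,\qquad {\rm Im}\,\zeta\ge\ell/\kappa,\qquad \mathbb E\,\ell^{-1}=2^{1/\kappa}\Gamma(1-1/\kappa)\lesssim1 .\tag{2.5}
$$
Let $\chi$ be the indicator of $(-1,1)$. The triangle with vertices $0,1,\zeta$ and its mirror image lie in $\Sigma$. For the same functions $F$ as in (2.4) we therefore get
$$
\int_{\mathbb R}(r-\chi)F\,dt=\mathbb E\Big(\int_{-\bar\zeta}^{-1}+\int_1^\zeta\Big)F\,dt .\tag{2.6}
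$$

### 2.3 The resolvent and the case $m=\infty$

The error of the mesoscopic density is the even function $\delta=\rho_S-\theta'/\pi$. It is the diagonal of the continuous kernel of the trace class operator $K-M$, so it is integrable. For $p=x-iy$ with $y>0$, put
$$
f(t)=\frac1{t-p},\qquad w(p)=\int\frac{\delta(t)\,dt}{t-p}={\rm Tr}\,f(K-M).
$$
By Fubini's theorem and evenness,
$$
\int_0^x\delta(t)\,dt=-\frac1\pi\int_0^\infty{\rm Re}\,w(x-iy)\,dy .\tag{2.7}
$$

To evaluate the trace, write
$$
fW(a,b)=WD(a,b)+a(p)\,e^{-i\theta}f,\qquad D(a,b)=\big((a-a(p))f,\ bf\big).
$$
Insert this in $w(p)={\rm Tr}\,(1-G^{-1})W^*fW$. The first term gives ${\rm Tr}\,(G-1)D$, which vanishes because $D$ is block diagonal. The second term has rank one, and $W^*(e^{-i\theta}f)=(0,P_+\bar rf)$. Hence
$$
w(p)=-a(p),\qquad\text{where}\quad G(a,b)=(0,P_+\bar rf).\tag{2.8}
$$
In particular $\|a\|_2+\|b\|_2\lesssim y^{-1/2}$ and $|w(p)|\lesssim1/y$.

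Eq. (2.6) suggests replacing $r$ by $\chi$. We mark the resulting objects by a subscript $\infty$. The system (2.8) becomes
$$
a_\infty=-P_-(\chi b_\infty),\qquad b_\infty=P_+\big(\chi(f-a_\infty)\big).\tag{2.9}
$$
The operator $T_\infty=P_-(\chi-\frac12)P_+$ has norm at most $1/2$ on $H^2_+$. The Hilbert transform has norm $1+\sqrt2$ on $L^4$ [16]. Thus $T_\infty$ and $T_\infty^*$ have norm at most $(2+\sqrt2)/4<1$ between the spaces $H^4_\pm$. The Neumann series shows that (2.9) has a unique solution, and that
$$
\|a_\infty\|_4+\|b_\infty\|_4\lesssim\|f\|_4\lesssim y^{-3/4}.\tag{2.10}
$$

This solution is explicit. Let $\omega=e^{i\pi/3}$, let $h(t)=\big(\frac{t-1}{t+1}\big)^{1/6}$ on $\mathbb C\setminus[-1,1]$, and put $\eta(t)=h(t)/h(p)$. Consider
$$
\mathsf a=f\Big(1+\frac{\bar\omega\eta-\omega\eta^{-1}}{i\sqrt3}\Big),\qquad \mathsf b=f\,\frac{\eta-\eta^{-1}}{i\sqrt3}.
$$
Both functions are regular at $p$, vanish at infinity, and are $O(|t\mp1|^{-1/6})$ at $\pm1$. They are therefore the Cauchy integrals of their jumps.

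On $(-1,1)$ the boundary values obey $\eta_+=\omega\eta_-$. Together with $\omega+\bar\omega=1$ this gives
$$
\mathsf a_+-\mathsf a_-=\mathsf b_+,\qquad \mathsf b_+-\mathsf b_-=f-\mathsf a_- .
$$
So $(a_\infty,b_\infty)=(\mathsf a_-,\mathsf b_+)$ solves (2.9). Since $\mathsf a(p)=\eta'(p)/(i\sqrt3)$,
$$
w_\infty(p):=-a_\infty(p)=\frac{-i}{3\sqrt3\,(1-p^2)} .\tag{2.11}
$$

### 2.4 The logarithmic law

We need one estimate away from the real axis and one close to it.

*Away from the axis.* Suppose that $\kappa y\ge1$ and ${\rm dist}(\bar p,\Sigma)\ge y/2$. Subtracting the two systems gives
$$
G(a-a_\infty,\,b-b_\infty)=\big(0,P_+(\bar r-\chi)f\big)-(G-G_\infty)(a_\infty,b_\infty).
$$
Pair each term on the right with a unit vector and apply (2.6).

In the first term the integrand is an $H^2_+$ function divided by $t-\bar p$. By (2.3), (2.5) and the Cauchy–Schwarz inequality, this term has norm
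$$
\lesssim y^{-1}\,\mathbb E|\zeta-1|^{1/2}\lesssim\kappa^{-1/2}y^{-1}.
$$
In the second term the integrand is the product of an $H^2_+$ function and an $H^4_+$ function. By Hölder's inequality and (2.10), this term has norm
$$
\lesssim y^{-3/4}\,\mathbb E|\zeta-1|^{1/4}\lesssim\kappa^{-1/4}y^{-3/4}.
$$
Using $\|G^{-1}\|\le2$ and evaluating at $p$, we obtain
$$
|w(p)-w_\infty(p)|\lesssim\kappa^{-1/4}y^{-5/4}.\tag{2.12}
$$

*Close to the axis.* Let $x\ge0$. By (2.8) and (2.4),
$$
w(p)=(Tb)(p)=-\frac1{2\pi i}\,\mathbb E\int_{-\bar\zeta}^{\zeta}\frac{b(t)\,dt}{t-p}.
$$
Move the path to the two vertical rays above its endpoints. At height $s$ above either endpoint, $|t-p|^2\ge|\zeta-x|^2+s^2$. Hence (2.3) gives
$$
|w(p)|\lesssim y^{-1/2}\,\mathbb E|\zeta-x|^{-1/2}.
$$
Put $d=|1-x|+1/\kappa$. Since $|\zeta-x|\ge\ell/\kappa$,
$$
\frac d{|\zeta-x|}\le1+\frac{1+\kappa|\zeta-1|}{\ell}.
$$
By (2.5) and Cauchy–Schwarz, the square root of the right side has bounded mean. Thus
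$$
|w(p)|\lesssim(yd)^{-1/2}.\tag{2.13}
$$

Now split the integral (2.7) at $y=6d$. By (2.13) the part below $6d$ is $O(1)$. For $y\ge6d$ we have $x\sin\varphi\le2d\le y/3$, and so
$$
{\rm dist}(\bar p,\Sigma)\ge y\cos\varphi-x\sin\varphi\ge y/2 .
$$
Hence (2.12) applies, and replacing $w$ by $w_\infty$ costs $O((\kappa d)^{-1/4})=O(1)$. Integrating (2.11), we find
$$
\int_0^x\delta=\frac1{6\sqrt3\,\pi}\log\Big|\frac{1+x-6id}{1-x+6id}\Big|+O(1)
=\frac1{6\sqrt3\,\pi}\log\frac{1+x}{|1-x|+1/\kappa}+O(1).
$$
With $x=X^{1/\kappa}$, the last fraction is comparable to $1+m/(1+|\log X|)$. Indeed, $|1-x|$ is comparable to $|\log x|$ on $[\frac12,2]$, and outside this interval both expressions are of order one. Since $\mathcal N_{\rm meso}=X/\pi$ at $\alpha=0$, this proves (1.2) in that case.

For (2.1), note that $|\theta|\le1$ in the unit disc. The entire function $\delta(z)=K(z,z)-\theta'(z)/\pi$ is therefore locally bounded there, uniformly in $m$.

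The function $w$ continues from the lower half of the disc to the whole disc. In the upper half the continuation is $\overline{w(\bar p)}-2\pi i\delta(p)$. The bound $|w|\lesssim1/y$ and subharmonicity show that these continuations form a normal family. By (2.12) they converge to $w_\infty$ as $m\to\infty$. On the real axis their imaginary part is $-\pi\delta$, and (2.1) follows from (2.11).

### 2.5 The dependence on $\alpha$

For $\nu>-1$ consider $n$ positive variables with joint density proportional to
$$
\prod_{i<j}(z_i^2-z_j^2)^2\prod_{i=1}^n z_i^{2\nu+1}e^{-2nV(z_i)} .\tag{2.14}
$$
Fix $\lambda>0$ and let $C_\nu$ be the mean number of them in $(0,\lambda)$. The correlation kernel $\Pi_\nu$ projects onto the span of the functions $z^{\nu+1/2+2j}e^{-nV}$, $0\le j<n$.

The spans for $\nu$ and $\nu+2$ share a subspace of codimension one. This is a form of the $\alpha$-symmetry of [1], and it gives $|C_{\nu+2}-C_\nu|\le1$.

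The derivative $\partial_\nu C_\nu$ is the covariance of the count with $2\sum\log z_i$. For a projection kernel this equals
$$
\iint\big(\mathbf 1_{z<\lambda}-\mathbf 1_{z'<\lambda}\big)(\log z-\log z')\,\Pi_\nu(z,z')^2\,dz\,dz'\le0 .
$$
The two facts together give
$$
|C_\nu-C_{\nu'}|\le1+\tfrac12|\nu-\nu'| .\tag{2.15}
$$

In the unitary ensemble with $N=2n$, split the polynomials into even and odd ones. The mean number of eigenvalues in $(0,\lambda)$ is then $\frac12(C_{\alpha-1/2}+C_{\alpha+1/2})$. By (2.15) and Proposition 1, $\mathcal N(X)$ differs from its value at $\alpha=0$ by at most $1+|\alpha|/2$.

On the mesoscopic side, the Bessel recursion gives $\sigma_\nu=\frac X2(J_\nu^2+J_{\nu+1}^2)-\nu J_\nu J_{\nu+1}$. By Hankel's expansion, each of the functions
$$
\tfrac X2(J_\nu^2+J_{\nu+1}^2)-\tfrac1\pi,\qquad J_\nu J_{\nu+1}\tag{2.16}
$$
has the form ${\rm const}\cdot\cos(2X-\pi\nu)/X+O(X^{-2})$ at infinity. Each is $O(1+X^{2\nu+1})$ at zero. Their integrals over $(0,X)$ are thus bounded, uniformly for $\nu$ in compact subsets of $(-1,\infty)$.

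For fixed $\alpha$ the orders in (1.1) stay in such a set. Hence $\mathcal N_{\rm meso}(X)=X/\pi+O(1)$ uniformly in $m$, and Theorem 1 is proved. ∎

The last step also shows that no other choice of Bessel orders within a fixed compact subset of $(-1,\infty)$ would remove the error.

### 2.6 The absence of a closed form

We work with germs of meromorphic functions on intervals $(x_0,x_0+\epsilon)$, $x_0>0$. Call a function *classical* if it has the form $u(a(x))$, where $a$ is algebraic and $u$ solves one of the following:

- Whittaker's equation, with any parameters;
- a linear differential equation with rational coefficients, of any order, all of whose singular points (including infinity) are regular.

A *closed-form field* is obtained from the field $k$ of algebraic functions in two stages. First one adjoins finitely many classical functions with their derivatives. Then, finitely many times, one adjoins an algebraic element, a primitive, or the exponential of a primitive. Such fields accommodate all Bessel, Airy, parabolic cylinder, ${}_1F_1$ and ${}_2F_1$ functions of algebraic arguments.

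Let $A_N$ and $B_N$ be the even and the odd one of the rescaled weighted orthogonal polynomials of degrees $N-1$ and $N$. We normalize them by $A_N(0)=1$ and
$$
(z-z')K_N(z,z')=B_N(z)A_N(z')-A_N(z)B_N(z').
$$
By Proposition 1, $B_N(z)=zK_N(z,0)$ converges to a function $B\not\equiv0$. By Hurwitz's theorem $B$ has only real zeros. The function $-B_N(i)A_N(z)$ is the even part of $(z-i)K_N(z,i)$, so $A_N$ converges to a function $A$. The limiting wave functions are $\psi_1=x^\alpha A$ and $\psi_2=x^\alpha B$.

**Theorem 2.** *For every $m\ge1$ and $\alpha>-1/2$, the functions $\psi_1,\psi_2$ are algebraically independent over every closed-form field. The density $\rho_S$ is transcendental over every such field.*

*Proof.* **Step 1: the differential system.** The formulas above show that $A,B\in\mathcal H_{\alpha-1}$. They also show that $A_N/(x+i)$ and $B_N/(x+i)$ are bounded in $L^2(|x|^{2\alpha}dx)$.

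The function $(z+i)^{\alpha-1}e^{i\theta}B$ is bounded and free of zeros in ${\rm Im}\,z\ge1$. Harnack's inequality then gives, on every ray from the origin in $\mathbb C_+$,
$$
\log|B|={\rm Im}\,\theta+O(|z|),\qquad \log|A|\le{\rm Im}\,\theta+O(|z|).\tag{2.17}
$$

For $z\in\mathbb C_+$ define the function of the second kind
$$
\hat A_N(z)=\frac1{F(z)}\int\frac{A_N(x)F(x)}{x-z}\,|x|^{2\alpha}dx,\qquad F\in\mathcal P_N ,
$$
and define $\hat B_N$ in the same way. By orthogonality they do not depend on $F$. The reproducing property gives $A_N\hat B_N-B_N\hat A_N=1$. Choosing $F=B_N/z$, whose norm is bounded, we get
$$
|\hat A_N(z)|+|\hat B_N(z)|\le C\,\frac{1+|z|}{{\rm Im}\,z}\,\frac{|z|}{|B_N(z)|}.\tag{2.18}
$$
Along a subsequence, therefore, the matrices
$$
Y_N=\begin{pmatrix}z^\alpha A_N&z^{-\alpha}\hat A_N\\ z^\alpha B_N&z^{-\alpha}\hat B_N\end{pmatrix}
$$
converge locally uniformly in $\mathbb C_+$ to a matrix $Y$ with $\det Y=1$.

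Up to constant factors, $Y_N$ is the Fokas–Its–Kitaev matrix [17] with the weight absorbed, so its jumps are piecewise constant. Hence $Y_N'Y_N^{-1}$ is analytic in $\mathbb C\setminus\{0\}$. It is $O(z^{\deg V-1})$ at infinity, and it is $o(z^{-2})$ at zero because $2\alpha>-1$. Thus $zY_N'Y_N^{-1}$ is a polynomial of degree at most $\deg V$. In the limit,
$$
Y'=UY,\qquad zU(z)\ \text{a traceless polynomial matrix}.\tag{2.19}
$$

**Step 2: the decaying solutions.** We use the standard theory of irregular singular points [18, chapters 3, 7, 8]. The formal solutions of (2.19) at infinity have exponential parts $e^{\pm q}$. On a generic ray, the logarithm of the norm of any non-zero solution is $\pm{\rm Re}\,q+O(\log|z|)$. By (2.17) we may take $q\sim iz^\kappa$.

On the Riemann surface of the logarithm, let
$$
S_j=\{(j-1)\pi/\kappa<\arg z<j\pi/\kappa\},\qquad j\in\mathbb Z .
$$
The theory provides two facts. First, the solutions that decay along the rays of $S_j$ form a line $L_j$, and $L_j\ne L_{j+1}$. Second, the differential Galois group over $k$ contains, for every $j$, the torus of $SL_2(\mathbb C)$ with eigenlines $L_j$ and $L_{j+1}$ (the exponential torus).

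By (2.17) the first column of $Y$ decays in $S_2$. Since $A$ and $B$ are real, it also decays in the mirror sector $S_{-1}$. By (2.17) and (2.18) the second column decays in $S_1$ and $S_3$, which lie in $\mathbb C_+$ because $\kappa\ge3$. So
$$
L_{-1}=L_2\ \ne\ L_1=L_3 .\tag{2.20}
$$

Let $E$ be the field generated over $k$ by the entries of $Y$. Its Galois group is connected, since $k$ is algebraically closed. If it were a proper subgroup of $SL_2$, it would be solvable and would preserve a line. That line would be $L_j$ or $L_{j+1}$ for each $j$. It would thus equal $L_j$ for all even $j$ and no odd $j$, or the reverse. This contradicts $L_{-1}=L_2$. Hence ${\rm Gal}(E/k)=SL_2(\mathbb C)$.

**Step 3: comparison with the classical equations.** The group theory in this step is due to Kolchin, and was used by Singer for similar purposes [19]. Let $E_1,\dots,E_n$ be the Picard–Vessiot fields over $k$ of the classical functions involved, and let $F_0$ be their compositum. We claim that $E\cap F_0=k$.

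Suppose not. The extension $E\cap F_0$ is normal, so it contains the fixed field $E^\pm$ of $\{\pm1\}$. Then ${\rm Gal}(F_0/k)$ maps onto the simple group $PSL_2(\mathbb C)$.

Each normal subgroup ${\rm Gal}(F_0/E_i)$ has trivial or full image. If all had full image, so would their iterated commutator. But the commutator lies in their intersection, which is trivial. Hence $E^\pm\subset E_i$ for some $i$.

Suppose that $E_i$ comes from a regular singular equation. The element $\psi_2^2\in E^\pm$ satisfies a linear differential equation over $k$. It therefore lies in the Picard–Vessiot ring of $E_i$ [18, Corollary 1.38]. All elements of that ring grow at most polynomially in sectors at infinity, contradicting (2.17).

Suppose instead that $E_i$ comes from Whittaker's equation, with unimodular fundamental matrix $Z(a(z))$. Its group maps onto $PSL_2$, so it is $SL_2$, and the map is the standard projection up to conjugation. After a change of basis in $Z$, every element of ${\rm Gal}(EE_i/k)$ acts on $Y$ and $Z$ by the same matrix up to sign. By connectedness the sign is $+$. Hence
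$$
Y(z)=R(z)\,Z(a(z))
$$
with $R$ algebraic.

Continue this identity to a neighbourhood of infinity. By (2.17) the function $a$ cannot stay bounded there. Whittaker's equation has exponential parts $e^{\pm a/2}$, so $a\sim\pm2iz^\kappa$. Passing from $S_j$ to $S_{j+2}$ therefore takes $a$ once around infinity, which leaves Whittaker's equation unchanged.

Consequently, whether $L_j=L_{j+2}$ depends only on the parity of $j$. Then $L_1=L_3$ forces $L_{-1}=L_1$, contradicting (2.20). This proves the claim, so ${\rm Gal}(EF_0/F_0)=SL_2(\mathbb C)$.

**Step 4: the remaining adjunctions.** Adjoining an algebraic element replaces the group by a closed subgroup of finite index. Adjoining a primitive or an exponential replaces it by a normal subgroup with abelian quotient. The group $SL_2(\mathbb C)$ has no proper subgroup of either kind.

Over any closed-form field the entries of $Y$ thus have transcendence degree three, and $\det Y=1$ is their only relation. In particular $\psi_1$ and $\psi_2$ are algebraically independent. By (2.19), $\rho_S=\psi_1\psi_2'-\psi_2\psi_1'$ is a non-zero quadratic form in $\psi_1,\psi_2$ with rational coefficients. It is therefore transcendental. ∎

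## 3 Chiral Unitary Ensembles

The chiral results need little further work. The positive eigenvalues of the multicritical chiral ensemble of [1] have the joint density (2.14). In the gauge theory interpretation, our $\nu$ is the number of flavours plus the modulus of the topological charge.

This ensemble is the even part of the unitary one with $N=2n$ and $\alpha=\nu+\frac12$. By Proposition 1 its microscopic density on $x>0$ is
$$
\rho^{\rm ch}_S(x)=x^{2\alpha}\big(K(x,x)+K(x,-x)\big)=\psi_1\psi_2'-\psi_2\psi_1'+\frac{\psi_1\psi_2}{x}.\tag{3.1}
$$
Let $\mathcal N^{\rm ch}(X)$ be its integral over $(0,X^{1/\kappa})$. We normalize the chiral mesoscopic formula of [1] so that the macroscopic count is again $X/\pi$. It then reads
$$
\mathcal N^{\rm ch}_{\rm meso}(X)=\int_0^X\Big[\frac t2\big(J_\mu(t)^2+J_{\mu+1}(t)^2\big)-\frac\nu\kappa J_\mu(t)J_{\mu+1}(t)\Big]dt,\qquad \mu=\frac{2\nu+1}{2\kappa}-\frac12 .
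$$

**Theorem 3.** *For every $\nu>-1$, eq. (1.2) holds for $\mathcal N^{\rm ch}-\mathcal N^{\rm ch}_{\rm meso}$, with an error bounded by a constant depending only on $\nu$. For every $m\ge1$ the density $\rho_S^{\rm ch}$ is transcendental over every closed-form field.*

*Proof.* By (2.15), $\mathcal N^{\rm ch}$ differs from the unitary count at $\alpha=0$ by an amount bounded in terms of $\nu$. The bounds on the functions (2.16) give $\mathcal N^{\rm ch}_{\rm meso}=X/\pi+O(1)$. The first statement now follows from Theorem 1.

By (2.19), the density (3.1) is a quadratic form in $\psi_1,\psi_2$ with rational coefficients. It is non-zero because $K(0,0)>0$. The second statement follows from Theorem 2. ∎

## 4 Conclusions

For even polynomial one-cut potentials, the Bessel description of multicritical spectra has two limitations. Its counting error grows like $\log m$, and at no $m\ge1$ can it be made exact within the closed forms of section 2.6. At $\alpha=0$ the mesoscopic kernel nevertheless determines the exact one: its powers converge to it in operator norm at the rate $2^{-n}$, for every $m$.

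The coefficient $1/(6\sqrt3\pi)\approx0.031$ is small, so our bound does not conflict with the numerical usefulness of the approximation at low $m$. We have not treated special functions of transcendental arguments. Nor do the results bear on whether these universality classes occur in gauge theories.

## Appendix A: A dense set of decaying functions

This appendix uses section 2.2, where Proposition 1 was not needed. Here $K$ denotes the projection onto $\mathcal H_0$, and constants may depend on $m$ and $a$.

**Lemma.** *For $a>-1$ and every positive integer $j$, the space $\mathcal H_{a+j}$ is dense in $\mathcal H_a$, and $\mathcal H_a\ne\{0\}$.*

*Proof.* First let $-1<a\le0$. For large $y$ put
$$
\phi_y(z)=\frac z{(z+iy)^2},\qquad g_y=K(e^{-i\theta}\phi_y)\in\mathcal H_0\subset\mathcal H_a .
$$
On $\Sigma$ we have $|t/(t-iy)^2|\le C|t|/y^2$. Eqs. (2.3) and (2.4) then give $\|P_+\bar r\phi_y\|_{L^2}=O(y^{-2})$. By (2.2), the function $e^{i\theta}g_y-\phi_y\in H^2_+$ has norm $O(y^{-2})$. Hence
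$$
\|g_y\|_a=O(y^{a-1/2}),\qquad |e^{i\theta}g_y|(iy)\sim\frac1{4y}.
$$
In particular $g_y\ne0$.

Any $f\in\mathcal H_a$ satisfies $|e^{i\theta}f|(iy)=o(y^{-a-1/2})$. With $c_y=f(iy)/g_y(iy)$ we therefore have $\|c_yg_y\|_a\to0$. The functions
$$
\frac{iy}{iy-z}\,(f-c_yg_y)
$$
belong to $\mathcal H_{a+1}$, and they tend to $f$ in $\mathcal H_a$ by dominated convergence. So $\mathcal H_{a+1}$ is dense in $\mathcal H_a$.

For any $a$, multiplication by $z+i$ maps $\mathcal H_{a+1}$ isometrically onto $\{f\in\mathcal H_a:f(-i)=0\}$. It maps $\mathcal H_{a+2}$ onto the part of this set that lies in $\mathcal H_{a+1}$. A dense subspace meets a closed hyperplane in a dense subspace of the hyperplane, so the density statement passes from $a$ to $a+1$. Since the inclusions are continuous, the lemma follows. ∎

## Appendix B: The large-$N$ limit

We prove Proposition 1. Constants may depend on $V$ and $\alpha$, and $\|\cdot\|$ is the norm of $L^2(|x|^{2\alpha}dx)$.

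Let $g(\lambda)=\int\log(\lambda-s)\rho(s)\,ds$ and $\vartheta(\lambda)=\pi\int_0^\lambda\rho$. After adding a constant to $V$, the equilibrium conditions read $2\,{\rm Re}\,g\le V$ on $\mathbb R$, with equality on $[-1,1]$. The function $\vartheta$ is analytic in the unit disc, and there
$$
|e^{g-V/2}|=|e^{\mp i\vartheta}|\quad\text{in }\mathbb C_\pm,\qquad N\vartheta(\varepsilon z)\to\theta(z).
$$

*Limits of bounded sequences.* Let $f_N\in\mathcal P_N$ have bounded norm, and let $P$ be its polynomial factor. The function
$$
\Phi(\lambda)=P(\lambda)\,e^{-Ng(\lambda)}\Big(\frac{\lambda}{\lambda+\sqrt{\lambda^2-1}}\Big)^\alpha
$$
is analytic off $[-1,1]$ and vanishes at infinity. Both of its boundary values have modulus $|\lambda|^\alpha|P|e^{-NV/2}$. Since $\Phi$ is the Cauchy integral of its jump, $\varepsilon^{-\alpha}\Phi(\varepsilon z)$ has norm at most $2\|f_N\|$ in $H^2_\pm$.

The modulus of this rescaled function is $|z^\alpha e^{\pm i\theta}f_N|\,(1+o(1))$, locally uniformly. By subharmonicity the $f_N$ form a normal family. By Fatou's lemma every limit lies in $\mathcal H_\alpha$.

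*Approximation of decaying functions.* Let $f\in\mathcal H_j$ with $j$ large. We construct $f_N\in\mathcal P_N$ tending to $f$ both in norm and pointwise.

Apply subharmonicity on discs of radius $|z|^{-2m}$, on which $\theta$ varies by $O(1)$. This gives
$$
|e^{\pm i\theta}f|\le C_f(1+|z|)^{m-j}\quad\text{in the closed half-planes }\overline{\mathbb C}_\pm .\tag{B.1}
$$
The map $\xi=(N\vartheta)^{1/\kappa}$ is conformal in a fixed disc $|\lambda|<2\tau$. Put $F(\lambda)=f(\xi(\lambda))$.

We discretize $\rho$ in the usual way [20]. Define nodes by $N\int_{-1}^{s_i}\rho=i-\frac12$, and let
$$
S(\lambda)=e^{-NV(\lambda)/2}\prod_{i=1}^N(\lambda-s_i).
$$
The function $s\mapsto\log\max(|\lambda-s|,N^{-2})$ has total variation $O(\log N)$ on $[-1,1]$, and $\rho$ is bounded. Summation by parts therefore gives
$$
N^{-C}\le|S(\lambda)|\,\big|e^{-N(g-V/2)}\big|\le N^{C}.\tag{B.2}
$$
The upper bound holds everywhere. The lower bound holds at distance at least $N^{-2}$ from the nodes.

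Choose a circle $|s|=\tau_N\in(\tau/2,\tau)$ that keeps this distance from the nodes, and set
$$
F_N(\lambda)=\sum_{|s_i|<\tau_N}\frac{F(s_i)\,S(\lambda)}{S'(s_i)(\lambda-s_i)}
=\mathbf 1_{|\lambda|<\tau_N}F(\lambda)-\frac{S(\lambda)}{2\pi i}\oint_{|s|=\tau_N}\frac{F(s)\,ds}{S(s)(s-\lambda)} .
$$
The first form shows that $f_N(z)=F_N(\varepsilon z)$ lies in $\mathcal P_N$. The second follows from the residue theorem.

By (B.1) and (B.2), $F/S=O(N^{C+(m-j)/\kappa})$ on the circle. On the real line, $|S|$ is at most $N^C$ times a fixed rapidly decreasing function. The integral $\oint|ds|/|s-\lambda|$ has only logarithmic singularities, and the rescaling costs a fixed power of $N$.

For $j$ large enough, the contour term thus tends to zero in norm and at each fixed $z$. The remaining term tends to $f$ pointwise, and in norm by (B.1) and dominated convergence.

*Convergence of the kernels.* By the first part, evaluation at a point $z'$ is bounded on $\mathcal P_N$, uniformly in $N$ and locally uniformly in $z'$. So the functions $K_N(\cdot,\bar z')$ have bounded norm. Along a subsequence they converge, locally uniformly and weakly, to some $u\in\mathcal H_\alpha$.

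For $f$ and $f_N$ as in the second part,
$$
f(z')=\lim f_N(z')=\lim\,\langle f_N,K_N(\cdot,\bar z')\rangle=\langle f,u\rangle .
$$
These $f$ are dense in $\mathcal H_\alpha$ by Appendix A, so $u=K(\cdot,\bar z')$. Vitali's theorem gives locally uniform convergence in both variables.

Finally, $\mathcal H_\alpha$ contains a non-zero function, and dividing out a zero at the origin keeps it in $\mathcal H_\alpha$. Hence $K(0,0)>0$. ∎
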